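\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\li}{\lambda^{-1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clconv}{clconv}
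\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{On the Convexification of Spectral Sets\\ with Few Points and Linear Side Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(\V,\W,\lambda)$ be a FTvN system with range $\cK$ and rank $r=\dim\spn\cK$. For finite-dimensional $\V$, Zhao proved that $\conv\li(\cC)=\li(\conv(\cC\cap\cK)+\cK^\circ)$. We strengthen this theorem in three ways. First, each point of the hull is a convex combination of $r+1$ points of $\li(\cC)$, regardless of $\dim\V$, and this bound is sharp. Second, for systems of finite rank on arbitrary inner-product spaces, the formula holds exactly when a local invariant $m$ is nonnegative, and this condition can fail. Third, the formula for convex subsets of $\cK$ survives $k$ arbitrary linear side constraints exactly when $k\le m$. For larger $k$ and for non-convex sets, we give a corrected formula.
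\end{abstract}

\section{Introduction}

This paper concerns convex hulls of spectral sets in Fan--Theobald--von Neumann (FTvN) systems~\cite{Gowda}. We first recall the setting. Let $\V\ne\{0\}$ and $\W$ be real inner-product spaces, which need not be finite-dimensional or complete. A map $\lambda:\V\to\W$ makes $(\V,\W,\lambda)$ a \emph{FTvN system} if:
\begin{enumerate}[label=(P\arabic*)]
\item $\ip{x}{y}\le\ip{\lambda(x)}{\lambda(y)}$ whenever $x,y\in\V$.
\item Given $c\in\V$ and $u\in\lambda(\V)$, some $x\in\li(u)$ satisfies $\ip{c}{x}=\ip{\lambda(c)}{u}$.
\end{enumerate}
The range $\cK:=\lambda(\V)$ is a convex cone, and the sets $\li(u)$ with $u\in\cK$ are the \emph{orbits}. We assume that $\W=\spn\cK$. This loses nothing, since shrinking $\W$ does not change $\li(\cD+\cK^\circ)$ for $\cD\subseteq\cK$. We call $r:=\dim\W$ the \emph{rank}. It is often far smaller than $\dim\V$, as in the following two systems of rank $n$.
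\begin{enumerate}[label=(E\arabic*)]
\item $\V$ consists of the $n\times n$ Hermitian matrices over the reals, the complex numbers or the quaternions, and $\lambda$ lists the eigenvalues in non-increasing order. We write $\delta=1,2,4$ for the real dimension of the scalars.
\item $\V=\mathbb{E}^n$ for a real inner-product space $\mathbb{E}$ with $n\le\dim\mathbb{E}\le\infty$, and $\lambda$ lists the singular values (the square roots of the eigenvalues of the Gram matrix) in non-increasing order.
\end{enumerate}

A \emph{spectral set} is a set $\li(\cC)$ with $\cC\subseteq\W$. We always take $\cC$ to be \emph{feasible}, meaning that $\cC\cap\cK\ne\emptyset$. For invariant $\cC$, the convexification of $\li(\cC)$ was studied in~\cite{Lewis,KTR,JG}. Zhao~\cite[Theorems~3.1 and~3.2]{Zhao} removed the invariance assumption and proved, for finite-dimensional systems, that
\begin{equation}\label{eq:zhao}
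\conv\li(\cC)=\li(\cP),\qquad\text{where}\quad \cP:=\conv(\cC\cap\cK)+\cK^\circ .
\end{equation}

This theorem leaves three questions open. The first is how many points of $\li(\cC)$ are needed to represent a point of the hull. Carath\'eodory's theorem gives only $\dim\V+1$. The second is whether~\eqref{eq:zhao} holds when $\V$ is infinite-dimensional, as the original definition of a FTvN system allows. Its proof uses a description of the convex hull of an orbit from~\cite{GJ} that relies on compactness. For Hilbert spaces, Jeong and Gowda~\cite[Theorem~3.2(b)]{JG} treat the \emph{closed} convex hull, for invariant $\cC$.

The third question comes from optimization. In~\cite[Remark~3.4]{Zhao}, a feasible region $\li(\cC)\cap\cS$ is relaxed to $\li(\cP)\cap\cS$, but~\eqref{eq:zhao} does not say when the latter set is the convex hull of the former. Much is known for matrices when $\cS$ is defined by $k$ linear constraints. A positive semidefinite matrix has a rank-one decomposition whose terms agree on $k$ given linear functionals, where $k=1$ in the real case~\cite{SZ}, $k=2$ in the complex case~\cite{HZ} and $k=4$ in the quaternion case~\cite{HJZ}. For larger $k$ there are the rank bounds of Barvinok~\cite{Barvinok} and Pataki~\cite{Pataki}. Li and Xie characterized the exactness of such relaxations through low-dimensional faces~\cite{LX1}, and extended the rank bounds to low-rank sets with a convex spectral constraint~\cite{LX2}. For orbits of polar representations, the faces of the convex hull are described in~\cite{BGH}, and the related problem of convexity of planar images is treated in~\cite{LT}. The explicit bounds in these works use a matrix or group structure, which a FTvN system need not have.

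\subsection{Main Contributions}

We address all three questions with one decomposition theorem (Theorem~\ref{thm:main}) and one invariant, the \emph{multiplicity} $m$ (Definition~\ref{def:m}). In (E1) with $n\ge2$, we have $m=\delta$.
\begin{enumerate}[label=(\alph*)]
\item In every finite-dimensional system, $r+1$ points suffice in~\eqref{eq:zhao}. This bound is attained, and no system admits a bound below $r$ (Theorem~\ref{thm:first} and Example~\ref{eg:sharp}).
\item For arbitrary $\V$ and finite $r$, formula~\eqref{eq:zhao} holds for all $\cC$ if and only if $m\ge0$, and then $r+1$ points again suffice (Theorem~\ref{thm:first}). The formula can fail for a system of rank two on a Hilbert space (Example~\ref{eg:fail}).
\item For convex $\cC\subseteq\cK$, the formula remains exact under any $k$ linear side constraints if and only if $k\le m$. For general $k$ and $\cC$, it becomes exact once $\cC\cap\cK$ is enlarged to an explicit set $\cP_k$, which is smallest possible when $\cC$ is a singleton (Theorem~\ref{thm:second}). In (E1), this extends the decompositions of~\cite{SZ,HZ,HJZ} from rank-one matrices to matrices with any prescribed spectrum.
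\end{enumerate}

\subsection{Notations}

We write $[n]:=\{1,\dots,n\}$, and $\Delta_n$ for the unit simplex in $\R^n$. The polar cone of $\cK$ is $\cK^\circ:=\{w\in\W:\ip{w}{u}\le0\text{ for all }u\in\cK\}$. The set of convex combinations of at most $n$ points of $\cS$ is $\conv_n\cS$. Dimensions are nonnegative integers or $\infty$, and $\R^0=\{0\}$.

\section{Preliminaries}

Two points $x,y\in\V$ \emph{commute} if $\ip{x}{y}=\ip{\lambda(x)}{\lambda(y)}$. The following facts hold in any dimension.

\begin{lemma}[{\cite[Section~2]{Gowda}; see also~\cite[Proposition~2.2]{JG}}]\label{lem:basic}
The map $\lambda$ is norm-preserving, positively homogeneous and $1$-Lipschitz. For any finite family $(x_i)$, we have $\lambda(\sum_i x_i)-\sum_i\lambda(x_i)\in\cK^\circ$. The points $x,y$ commute if and only if $\lambda(x+y)=\lambda(x)+\lambda(y)$.
\end{lemma}

As observed in~\cite{Zhao}, it follows that $\li(\cP)$ is convex. Hence the inclusion ``$\subseteq$'' in~\eqref{eq:zhao} always holds.

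Let $\cZ(c)$ be the set of points commuting with $c$. It contains $c$. It is a convex cone, being the zero set of the nonnegative sublinear function $x\mapsto\ip{\lambda(c)}{\lambda(x)}-\ip{c}{x}$.

\begin{definition}[Multiplicity]\label{def:m}
For $c\in\V$, define the convex cone $\cN(c):=\cZ(c)+\R c$ and the subspace $\cH(c):=\cN(c)\cap(-\cN(c))$. Thus $h\in\cH(c)$ if and only if both $c\pm\epsilon h$ commute with $c$ for small $\epsilon>0$. The system is \emph{two-sided} if $\cN(c)=\cH(c)$ for all $c$. If $r<\infty$, its \emph{multiplicity} is
\[
m:=\inf\{\dim\cH(c)-r:\ \lambda(c)\in\bd\cK\},\qquad \inf\emptyset:=\infty .
\]
\end{definition}

\begin{example}\label{eg:smooth}
Suppose that $\dim\V<\infty$ and that all orbits are smooth submanifolds, as in a normal decomposition system~\cite{Lewis}. A point $z$ commutes with $c$ exactly when $c$ is a nearest point to $z$ in the orbit of $c$. By the tubular neighborhood theorem, $\cN(c)$ is the normal space of that orbit at $c$, so the system is two-sided.

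In (E1) this gives $\cH(c)=\{h:hc=ch\}$. If the eigenvalues of $c$ have multiplicities $n_1,n_2,\dots$, then
\begin{equation}\label{eq:E1}
\textstyle\dim\cH(c)-r=\delta\sum_i n_i(n_i-1)/2 ,
\end{equation}
so $m=\delta$ for $n\ge2$. The system (E2) is also two-sided, since any two of its points lie in a subsystem with $\dim\mathbb{E}<\infty$.
\end{example}

The next lemma collects some equality cases. Part (i) is essentially the computation behind~\cite[Lemma~3.2]{Zhao}.

\begin{lemma}\label{lem:eq}
Let $c\in\V$ and $a:=\lambda(c)$.
\begin{enumerate}[label=(\roman*)]
\item If $x_1,\dots,x_n\in\cZ(c)$ and $\sum_i\lambda(x_i)=a$, then $\sum_ix_i=c$ and the $x_i$ commute pairwise.
\item Let $x=\sum_l\alpha_ly_l$ with $\alpha_l>0$, let $\lambda(y_l)-w_l\in\cK^\circ$, and suppose that $\ip{c}{x}=\sum_l\alpha_l\ip{a}{w_l}$. Then $y_l\in\cZ(c)$ and $\lambda(y_l)-w_l\in a^\perp$ for all $l$. If also $x\in\cH(c)$, then $y_l\in\cH(c)$ for all $l$.
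\item If $x$ and $y$ commute, then $\cZ(x+y)\subseteq\cZ(x)\cap\cZ(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), we have $\|c-\sum_ix_i\|^2=\sum_{i,j}(\ip{x_i}{x_j}-\ip{\lambda(x_i)}{\lambda(x_j)})$. No term on the right is positive, so all of them vanish. In (ii), the inequalities $\ip{c}{y_l}\le\ip{a}{\lambda(y_l)}\le\ip{a}{w_l}$ must be equalities. If $-x\in\cN(c)$, then $-\alpha_ly_l=-x+\sum_{l'\ne l}\alpha_{l'}y_{l'}\in\cN(c)$. For (iii), apply (ii) to the sum $x+y$, with $c\in\cZ(x+y)$, $w_1=\lambda(x)$ and $w_2=\lambda(y)$.
\end{proof}

For the rest of this section, let $r<\infty$. The following maps play the role of eigenbases, as in the spectral decomposition systems of~\cite{BBC}. Here their existence is a consequence of (P1) and (P2), as we show in Appendix~\ref{app}.

\begin{definition}[Frame]
A \emph{frame} is a linear isometry $A:\W\to\V$ with $\lambda(Au)=u$ for all $u\in\cK$. It passes \emph{through} $x$ if $x=A\lambda(x)$.
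\end{definition}

\begin{lemma}\label{lem:frame}
If $\lambda(e)\in\inte\cK$, then $\cZ(e)=A\cK$ and $\cH(e)=A\W$ for some frame $A$. For any two commuting points, some frame passes through both. The cone $\cK$ is closed.
\end{lemma}

A frame $A$ has an adjoint because $r<\infty$, and (P1) gives
\begin{equation}\label{eq:adj}
A^*z-\lambda(z)\in\cK^\circ\qquad\text{for all } z\in\V .
\end{equation}
We now describe $\lambda$ in the directions that commute with a given point.

\begin{lemma}\label{lem:local}
Let $c\in\V$, $a:=\lambda(c)$ and $\W_a:=\spn(\cK^\circ\cap a^\perp)$.
\begin{enumerate}[label=(\roman*)]
\item All frames through $c$ agree on $\W_a^\perp$.
\item There is a continuous map $\lambda_c:\cN(c)\to\cK+\R a$, equal to $\lambda$ on $\cZ(c)$, such that each $z\in\cN(c)$ equals $B\lambda_c(z)$ for some frame $B$ through $c$. In particular, $\lambda_c(z)=\lambda(z)$ whenever $\lambda_c(z)\in\cK$.
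\item For every frame $A$ through $c$ and every $z\in\cN(c)$, we have $A^*z-\lambda_c(z)\in\W_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A,B$ be frames through $c$, and let $u\in\cK$. Then $A^*Bu-u\in\cK^\circ$ by~\eqref{eq:adj}, and $\ip{a}{A^*Bu}=\ip{Ba}{Bu}=\ip{a}{u}$. By linearity, $(A^*B-I)\W\subseteq\W_a$. For $\xi\in\W_a^\perp$ this gives $\ip{A\xi}{B\xi}=\|\xi\|^2$, which proves (i).

For $z\in\cN(c)$, choose $t$ with $z+tc\in\cZ(c)$ and put $\lambda_c(z):=\lambda(z+tc)-ta$. Any larger $t$ is also allowed, and gives the same value by Lemma~\ref{lem:basic}. Hence $\lambda_c$ is well defined and $1$-Lipschitz. A frame $B$ through $c$ and $z+tc$ satisfies $z=B\lambda_c(z)$. This proves (ii), and (iii) follows from $(A^*B-I)\W\subseteq\W_a$.
\end{proof}

The last lemma of this section describes $\cK^\circ$. When $\dim\V<\infty$, the map $\lambda$ is a submetry onto $\cK$, and both this lemma and Lemma~\ref{lem:twoframe} have counterparts in the work of Kapovitch and Lytchak~\cite[Theorem~1.3, Corollary~1.5 and Proposition~5.5]{KL}. Two-sidedness corresponds to their notion of transnormality. Our proofs use no compactness in $\V$.

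\begin{lemma}\label{lem:walls}
If $m\ge0$, then there are linearly independent unit vectors $\beta_1,\dots,\beta_p$, where $p\ge0$, such that $\ip{\beta_i}{\beta_j}\le0$ for $i\ne j$ and
\[
\textstyle\cK^\circ=\{-\sum_js_j\beta_j:\ s\ge0\},\qquad \cK=\{u\in\W:\ \ip{\beta_j}{u}\ge0\text{ for all }j\in[p]\}.
\]
\end{lemma}

\begin{proof}
We may assume that $\cK^\circ\ne\{0\}$. This closed convex cone contains no line, so it is the closed convex hull of its exposed rays~\cite[Corollary~18.7.1]{Rock}. Write one such ray as $\cK^\circ\cap a^\perp=-\R_+\beta$, with $a\in\bd\cK$ and $\|\beta\|=1$. We claim that
\begin{equation}\label{eq:proj}
u-\ip{\beta}{u}\beta\in\cK\qquad\text{for all }u\in\cK .
\end{equation}
Take $c\in\li(a)$ and a frame $A$ through $c$. Since $\dim\cH(c)\ge r$, some unit vector $h\in\cH(c)$ has $A^*h\in\R\beta=\W_a$. By Lemma~\ref{lem:local}, the unit vectors $\lambda_c(\pm h)$ lie in $\R\beta$ and in $\cK+\R a$. The functional $\ip{\beta}{\cdot}$ is nonnegative on the latter set, so both vectors equal $\beta$. Hence there are frames $B_\pm$ with $B_\pm\beta=\pm h$ that agree on $\beta^\perp$.

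Put $v:=u-\ip{\beta}{u}\beta$ and $z:=B_+v=(B_+u+B_-u)/2$. Then $\lambda(z)-u\in\cK^\circ$ by Lemma~\ref{lem:basic}, and $v-\lambda(z)\in\cK^\circ$ by~\eqref{eq:adj}. The sum of these two vectors is orthogonal to $a$, so each of them is. Therefore $\lambda(z)\in v+\R\beta$. As $\|\lambda(z)\|=\|v\|$ and $v\perp\beta$, we get $v=\lambda(z)\in\cK$, which is~\eqref{eq:proj}.

Let $-\R_+\beta'$ be a different ray, exposed by $a'\in\cK$. Then $\ip{\beta}{a'}>0$. Applying $\ip{\beta'}{\cdot}$ to~\eqref{eq:proj} with $u=a'$ gives $\ip{\beta}{\beta'}\le0$.

Finally, write any linear relation among the vectors $\beta$ as $\sum_{S}\gamma_j\beta_j=\sum_{T}\gamma_j\beta_j$, with $S,T$ disjoint and $\gamma_j>0$. The inner product of the two sides is nonpositive, so both sides vanish. Pairing with a point of $\inte\cK$ shows that $S=T=\emptyset$. Thus the vectors $\beta$ are linearly independent, and in particular there are finitely many. The formula for $\cK$ follows from $\cK=\cK^{\circ\circ}$.
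\end{proof}

\section{Main Results}

Suppose that $r<\infty$ and $m\ge0$. For $J\subseteq[p]$, let $\cK_J$ be the nonempty set of points $a\in\cK$ such that $\ip{\beta_j}{a}=0$ exactly for $j\in J$. For such $a$, we have $\W_a=\W_J:=\spn\{\beta_j:j\in J\}$. Put
\[
m_J:=\inf\{\dim\cH(c)-r:\ \lambda(c)\in\cK_J\}.
\]
Then $m_\emptyset=0$ by Lemma~\ref{lem:frame}, and $m_J\ge m$ for $J\neq\emptyset$. Every $v\in\cP$ has a representation
\begin{equation}\label{eq:rep}
v=\sum_{i=1}^nt_iu_i-\sum_{j\in J}s_j\beta_j,\qquad u_i\in\cC\cap\cK,\quad t\in\Delta_n,\quad t_i>0,\quad s_j>0 .
\end{equation}
We call $n-1+|J|$ its \emph{order} and $n-1+|J|+m_J$ its \emph{weight}. By the conic Carath\'eodory theorem in $\W\times\R$, every $v\in\cP$ has a representation of order at most $r$. Let $\cP_k$ be the set of points with a representation of weight at most $k$. Then
\begin{equation}\label{eq:Pk}
\cP_0=\cC\cap\cK,\qquad\text{and}\qquad \cP_k=\conv_{k+1}(\cC\cap\cK)\quad\text{for }k\le m .
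\end{equation}
The results of this paper rest on the following decomposition.

\begin{theorem}\label{thm:main}
Let $r<\infty$ and $m\ge0$, let $\cC$ be feasible, and let $\Phi:\V\to\R^k$ be linear. Let $x\in\li(\cP)$, and let $d\le r$ be the order of a representation of $\lambda(x)$. Then
\[
x\in\conv_N\{y\in\li(\cP_k):\ \Phi y=\Phi x\},
\]
where $N=d+1$ if $k=0$ or the system is two-sided, and $N=2^d$ in general.
\end{theorem}

The proof needs three lemmas and some terminology. Fix $u_1,\dots,u_n\in\cK$ and write $Ut:=\sum_it_iu_i$. A \emph{state} is a pair $(x,t)\in\V\times\Delta_n$ with $\lambda(x)-Ut\in\cK^\circ$. For a state, $\lambda(x)=Ut-\sum_js_j\beta_j$ with a unique $s\ge0$. Let $I:=\supp t$ and $J:=\supp s$. The state has order $|I|-1+|J|$ and weight $|I|-1+|J|+m_J$. The set of states is bounded, because $\|x\|^2=\|\lambda(x)\|^2\le\ip{\lambda(x)}{Ut}$.

Given a state, use (P2) to choose $c\in\cZ(x)$ with $a:=\lambda(c)\in\cK_J$, and choose a frame $A$ through $c$. We call $(h,\tau)\in\V\times\R^n$ \emph{admissible} if
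\begin{equation}\label{eq:adm}
\textstyle h\in\cN(c),\qquad \supp\tau\subseteq I,\qquad \sum_i\tau_i=0,\qquad A^*h-U\tau\in\W_J .
\end{equation}

\begin{lemma}\label{lem:move}
If $(h,\tau)\ne0$ is admissible, then $(x+\theta h,\,t+\theta\tau)$ is a state of smaller order for some $\theta>0$.
\end{lemma}

\begin{proof}
For $\theta\ge0$, we have $x+\theta h\in\cN(c)$. By Lemma~\ref{lem:local} and~\eqref{eq:adm}, modulo $\W_J$,
\[
\lambda_c(x+\theta h)\equiv A^*x+\theta A^*h\equiv\lambda(x)+\theta U\tau\equiv U(t+\theta\tau).
\]
Hence there are continuous functions $s_j(\cdot)$, with $s_j(0)=s_j>0$, such that
\[
\textstyle v(\theta):=\lambda_c(x+\theta h)=U(t+\theta\tau)-\sum_{j\in J}s_j(\theta)\beta_j .
\]
Suppose that the coefficients $t_i+\theta\tau_i$ ($i\in I$) and $s_j(\theta)$ ($j\in J$) are all nonnegative. We check that $\ip{\beta_l}{v(\theta)}\ge0$ for every $l$. For $l\in J$, this holds because $v(\theta)\in\cK+\R a$. For $l\notin J$, it holds because $U(t+\theta\tau)\in\cK$ and $\ip{\beta_l}{\beta_j}\le0$ for $j\in J$. So $v(\theta)\in\cK$. By Lemma~\ref{lem:local}(ii), $v(\theta)=\lambda(x+\theta h)$, and $(x+\theta h,t+\theta\tau)$ is a state.

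Since the set of states is bounded, the coefficients cannot stay positive for all $\theta$. Take the first $\theta$ at which one of them vanishes.
\end{proof}

The next step is a dimension count in the style of~\cite{Barvinok,Pataki}.

\begin{lemma}\label{lem:split}
A state $(x,t)$ of order $d$ is a convex combination of at most $2^d$ states $(y,t')$ of weight at most $k$ with $\Phi y=\Phi x$.
\end{lemma}

\begin{proof}
We use induction on $d$. There is nothing to prove if the weight $d+m_J$ is at most $k$, and this covers $d=0$. Otherwise, the admissible pairs with $h\in\cH(c)\cap\ker\Phi$ form a linear space of dimension at least
\[
\dim\cH(c)-k+(|I|-1)-(r-|J|)\ \ge\ d+m_J-k\ >\ 0 .
\]
Take $(h,\tau)\ne0$ in this space, and apply Lemma~\ref{lem:move} to $(h,\tau)$ and to $-(h,\tau)$. This places $(x,t)$ between two states of smaller order with the same value of $\Phi$. The induction hypothesis applies to both.
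\end{proof}

The third lemma does not assume that $m\ge0$.

\begin{lemma}\label{lem:twoframe}
Let $r<\infty$, and suppose that $\li(u+\cK^\circ)\subseteq\conv\li(u)$ for all $u\in\cK$. Then through every $c\in\V$ there is a frame $B$ with $B\W\subseteq\cH(c)$. In particular, $m\ge0$.
\end{lemma}

\begin{proof}
Let $a:=\lambda(c)$. We first find $u\in\inte\cK$ with $a-u\in\cK^\circ\cap a^\perp$. If there were none, separation would give $\zeta\ne0$ such that
\[
\ip{\zeta}{w}\le\ip{\zeta}{a-\xi}\qquad\text{for all }w\in\cK\text{ and }\xi\in\cK^\circ\cap a^\perp .
\]
Since $\cK$ is a cone, $\zeta\in\cK^\circ$. Taking $w=\xi=0$ then shows that $\zeta\in a^\perp$. Taking $w=0$ and $\xi=\zeta$ gives $\zeta=0$, a contradiction.

By hypothesis, $c$ is a convex combination, with positive weights, of points $y_l\in\li(u)$. Since $\ip{c}{c}=\ip{a}{u}$ and $c\in\cH(c)$, Lemma~\ref{lem:eq}(ii) gives $y_1\in\cZ(c)\cap\cH(c)$. Let $B$ be a frame through $c$ and $y_1$. Then $B\cK\subseteq\cZ(c)$ and $-Bu\in\cN(c)$. As $u\in\inte\cK$, we have $\W=\cK-\R_+u$. So the subspace $B\W$ lies in $\cN(c)$, and hence in $\cH(c)$.
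\end{proof}

Conversely, if $m\ge0$, then the hypothesis of Lemma~\ref{lem:twoframe} holds by Lemma~\ref{lem:split} with $n=1$ and $k=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $u_1,\dots,u_n$ from the given representation. A state $(y,t')$ of weight at most $k$ has $\lambda(y)\in\cP_k$, so Lemma~\ref{lem:split} gives $N=2^d$.

Now let $k=0$, or let the system be two-sided. We show by induction on $d$ that Lemma~\ref{lem:split} holds with $d+1$ in place of $2^d$. We may assume that $(x,t)$ has weight greater than $k$. We claim that some state $(y,t')$ of weight at most $k$ satisfies
\begin{equation}\label{eq:peel}
\Phi y=\Phi x,\qquad y\in\cZ(c)\cap\cH(c),\qquad \supp t'\subseteq I,\qquad \lambda(y)-Ut'\in\W_J .
\end{equation}
If $k=0$, take $B$ from Lemma~\ref{lem:twoframe}, pick $i\in I$, and let $(y,t'):=(Bu_i,e_i)$. If the system is two-sided, write $(x,t)=\sum_l\alpha_l(y_l,t^l)$ as in Lemma~\ref{lem:split}, with $\alpha_l>0$. Then $\supp t^1\subseteq I$, and
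\[
\textstyle\ip{c}{x}=\ip{a}{\lambda(x)}=\ip{a}{Ut}=\sum_l\alpha_l\ip{a}{Ut^l}.
\]
By Lemma~\ref{lem:eq}(ii), $y_1\in\cZ(c)\subseteq\cH(c)$ and $\lambda(y_1)-Ut^1\in\cK^\circ\cap a^\perp\subseteq\W_J$. So $(y_1,t^1)$ satisfies~\eqref{eq:peel}, and the claim holds.

By~\eqref{eq:peel} and Lemma~\ref{lem:local}(iii), the pair $(x-y,\,t-t')$ is admissible. It is nonzero because the two states have different weights. Lemma~\ref{lem:move} gives $\theta>0$ and a state $(x'',t'')$ of order at most $d-1$ such that
\[
(x,t)=\tfrac{\theta}{1+\theta}\,(y,t')+\tfrac1{1+\theta}\,(x'',t'').
\]
Since $\Phi x''=\Phi x$, the induction hypothesis applied to $(x'',t'')$ completes the proof.
\end{proof}

\subsection{First Result}

We first take $k=0$, and determine when~\eqref{eq:zhao} holds and how many points it requires.

\begin{theorem}\label{thm:first}
Let $(\V,\W,\lambda)$ be any FTvN system.
\begin{enumerate}[label=(\roman*)]
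\item For every feasible $\cC$, we have $\clconv\li(\cC)=\li(\cl\cP)$.
\item If $r<\infty$, then the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $m\ge0$.
\item $\conv_{r+1}\li(\cC)=\li(\cP)$ for every feasible $\cC$.
\item $\conv\li(\cC)=\li(\cP)$ for every feasible $\cC$.
\item The convex hull of every orbit is closed.
\end{enumerate}
These conditions hold if $\dim\V<\infty$, and also if the system is two-sided.
\item For each positive integer $n\le r$, there are an $n$-point set $\cC\subseteq\cK$ and a point of $\conv\li(\cC)$ that is not a convex combination of fewer than $n$ points of $\li(\cC)$.
\end{enumerate}
Consequently, an integer $N$ with $\conv_N\li(\cC)=\li(\cP)$ for all feasible $\cC$ exists if and only if $r<\infty$ and $m\ge0$. The least such $N$ is then $r$ or $r+1$.
\end{theorem}

We discuss the sharpness and scope of this theorem before giving its proof.

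\begin{example}\label{eg:sharp}
The bound $r+1$ is attained in every rank. In (E1), take $\cC=\{0,e_1\}$. The matrix $I/(2n)$ lies in $\conv\li(\cC)$. Its rank forces $n$ rank-one terms, and its trace forces the term $0$ as well.
\end{example}

\begin{example}\label{eg:fail}
Formula~\eqref{eq:zhao} can fail in rank two. Let $\V=\ell^2(\Gamma)$ with $\Gamma$ uncountable, and let $\lambda(x):=(\|x^+\|,\|x^-\|)$, where $x^\pm$ are the positive and negative parts of $x$. Property (P1) follows from $\ip{x}{y}\le\ip{x^+}{y^+}+\ip{x^-}{y^-}$. For (P2), take $x=u_1f^+-u_2f^-$ with $f^\pm:=c^\pm/\|c^\pm\|$. If $c^+$ or $c^-$ vanishes, replace the undefined vectors $f^\pm$ by distinct coordinate vectors outside the countable support of $c$.

Here $\cK=\R^2_+$. For $\cC=\{(1,0)\}$, the origin lies in $\li(\cP)$. However, $\li(\cC)$ consists of nonnegative unit vectors, and no convex combination of them is zero. The same construction works on the space of finitely supported sequences.
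\end{example}

\begin{remark}
In (E1), statement (ii)(b) is elementary: diagonalize $x$ and apply Carath\'eodory's theorem to the permutations of points of $\cC\cap\cK$. That argument needs an $r$-dimensional subspace through $x$ on which the orbits are those of a reflection group. Such a subspace need not exist, even if $\dim\V<\infty$. On $\R^3$, for instance, let
\[
\lambda(x):=\big(\|(x_1,x_3^+)\|,\ \|(x_2,x_3^-)\|\big).
\]
This is a FTvN system by the reasoning of Example~\ref{eg:fail}, with $e_1$ or $e_2$ replacing a vanishing part. (Both examples come from a pair of mutually polar cones, a configuration familiar from the study of submetries~\cite{CG}.) Here $\cK=\R^2_+$ but $\lambda(e_3)\ne\lambda(-e_3)$, so no such subspace contains $e_3$. The system is not two-sided either, since $\cN(e_2)=\{x:x_3\ge0\}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
(i) The inclusion ``$\subseteq$'' follows from $\conv\li(\cC)\subseteq\li(\cP)$ and the continuity of $\lambda$. Suppose that $x\notin\clconv\li(\cC)$. Separation in the completion of $\V$ gives a vector $c$ with
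\[
\ip{c}{x}>\gamma:=\sup\{\ip{c}{y}:y\in\li(\cC)\}.
\]
Take $c_l\in\V$ with $c_l\to c$. Then $\lambda(c_l)$ converges to some $a$ in the completion of $\W$. For $u\in\cC\cap\cK$, the orbit $\li(u)$ is bounded, so
\[
\ip{a}{u}=\lim_l\max_{y\in\li(u)}\ip{c_l}{y}=\sup_{y\in\li(u)}\ip{c}{y}\le\gamma .
\]
Also $\ip{a}{\cdot}\le0$ on $\cK^\circ$, so $\ip{a}{\cdot}\le\gamma$ on $\cl\cP$. Since $\ip{a}{\lambda(x)}\ge\ip{c}{x}>\gamma$, we conclude that $\lambda(x)\notin\cl\cP$.

(ii) Theorem~\ref{thm:main} with $k=0$ gives (a)~$\Rightarrow$~(b), and the convexity of $\li(\cP)$ gives (b)~$\Rightarrow$~(c). Since $\li(u+\cK^\circ)$ is closed, (c)~$\Rightarrow$~(d). If (d) holds, then $\conv\li(u)=\li(u+\cK^\circ)$ by (i), and Lemma~\ref{lem:twoframe} gives (a). If $\dim\V<\infty$, then the orbits are compact, so (d) holds. If the system is two-sided, then $\cH(c)$ contains $\spn A\cK=A\W$ for any frame $A$ through $c$, so (a) holds.

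(iii) Choose $n$ linearly independent points of $\cK$. Let $\mathbb{U}$ be their span and $a$ their sum, so that $a$ is interior to $\cK\cap\mathbb{U}$ relative to $\mathbb{U}$. Let $\cC$ consist of $n$ affinely independent points of $\cK\cap\mathbb{U}\cap(a+a^\perp)$ with mean $a$, and let $c\in\li(a)$. By (P2) and Lemma~\ref{lem:eq}(i), $c\in\conv\li(\cC)$.

Consider any convex combination $c=\sum_l\alpha_ly_l$ with $\lambda(y_l)\in\cC$, and put $\xi:=a-\sum_l\alpha_l\lambda(y_l)$. Then $\xi\in\cK^\circ\cap\mathbb{U}\cap a^\perp$. For small $\epsilon>0$ we have $a+\epsilon\xi\in\cK$, so $\epsilon\|\xi\|^2=\ip{\xi}{a+\epsilon\xi}\le0$. Thus $\xi=0$, and by affine independence every point of $\cC$ occurs among the $\lambda(y_l)$.
\end{proof}

\subsection{Second Result}\label{sec:second}

We now add side constraints. Call $\cS\subseteq\V$ a \emph{$k$-constraint set} if $\cS=\Phi^{-1}(\cQ)$ for a continuous linear map $\Phi:\V\to\R^k$ and a convex set $\cQ\subseteq\R^k$. This covers any $k$ linear equations or two-sided inequalities.

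\begin{theorem}\label{thm:second}
Let $r<\infty$, and let $k\ge0$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item The identity
\begin{equation}\label{eq:exact}
\conv\big(\li(\cD)\cap\cS\big)=\li(\cD+\cK^\circ)\cap\cS
\end{equation}
holds for all nonempty convex $\cD\subseteq\cK$ and all $k$-constraint sets $\cS$ if and only if $k\le m$.
\item If $m\ge0$, then for every feasible $\cC$ and every $k$-constraint set $\cS$,
\begin{equation}\label{eq:allk}
\conv\big(\li(\cP_k)\cap\cS\big)=\li(\cP)\cap\cS .
\end{equation}
Here $\conv$ can be replaced by $\conv_{2^r}$, and by $\conv_{r+1}$ if the system is two-sided.
\item If $m\ge0$ and $\cC=\{u\}\subseteq\cK$, then no point of $\cP_k\cap\cK$ can be omitted in~\eqref{eq:allk}. Namely, each $v\in\cP_k\cap\cK$ equals $\lambda(x)$ for an extreme point $x$ of $\li(\cP)\cap\cS$, for some $k$-constraint set $\cS$.
\end{enumerate}
\end{theorem}

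\begin{remark}
For $k=0$ and $\dim\V<\infty$, the identities~\eqref{eq:exact} and~\eqref{eq:allk} are the convex hull formulas of~\cite[Theorems~3.1 and~3.2]{Zhao}. Two points remain unsettled. We do not know whether $r+1$ points suffice when $k\ge1$ and the system is not two-sided. We also do not know whether $m<0$ can occur on a separable Hilbert space.
\end{remark}

The necessity in part (i) uses one more lemma.

\begin{lemma}\label{lem:onewall}
If $0\le m<\infty$, then $m_{\{j\}}=m$ for some $j\in[p]$.
\end{lemma}

\begin{proof}
Choose $c$ and $j$ with $\dim\cH(c)=r+m$ and $\ip{\beta_j}{\lambda(c)}=0$. Take $B$ from Lemma~\ref{lem:twoframe} and $a'\in\cK_{\{j\}}$, and put $c':=c+Ba'$. Then $\lambda(c')=\lambda(c)+a'\in\cK_{\{j\}}$. By Lemma~\ref{lem:eq}(iii), $\cZ(c')\subseteq\cZ(c)$. Also $\R c'\subseteq\cH(c)$. Hence $\cH(c')\subseteq\cH(c)$, so $m_{\{j\}}\le m$. The reverse inequality holds by definition.
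\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
(ii) The right side of~\eqref{eq:allk} is convex and contains $\li(\cP_k)\cap\cS$. The reverse inclusion and the bounds on the number of points follow from Theorem~\ref{thm:main}.

(iii) Write $v=u-\sum_{j\in J}s_j\beta_j$ with $|J|+m_J\le k$. Choose $c$ with $a:=\lambda(c)\in\cK_J$ and $\dim\cH(c)=r+m_J$. Take $B$ from Lemma~\ref{lem:twoframe}, and put $x:=Bv\in\cH(c)$. Since $B^*$ maps $\cH(c)$ onto $\W$, the space
\[
\cE:=\{h\in\cH(c):\ B^*h\in\W_J\}
\]
has dimension $|J|+m_J\le k$. Choose a continuous linear map $\Phi:\V\to\R^k$ that is injective on $\cE$, and let $\cS:=\Phi^{-1}(\Phi x)$.

Suppose that $x=(y_1+y_2)/2$ with $y_l\in\li(u+\cK^\circ)\cap\cS$. Since $\ip{c}{x}=\ip{a}{v}=\ip{a}{u}$, Lemma~\ref{lem:eq}(ii) gives $y_l\in\cZ(c)\cap\cH(c)$ and $\lambda(y_l)-u\in\W_J$. By Lemma~\ref{lem:local}(iii), $y_l-x\in\cE$. As $\Phi(y_l-x)=0$, we get $y_l=x$. So $x$ is an extreme point.

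(i) If $k\le m$, apply (ii) with $\cC=\cD$, noting that $\cP_k=\cD$ by~\eqref{eq:Pk}. Conversely, suppose that~\eqref{eq:exact} always holds. Taking $\cS=\V$ and using Lemma~\ref{lem:twoframe}, we get $m\ge0$. Assume that $m<k$, and take $j$ from Lemma~\ref{lem:onewall}. Let $u\in\inte\cK$ and $\cC=\cD=\{u\}$. For small $\epsilon>0$, the point $u-\epsilon\beta_j$ lies in $\cP_k\cap\cK$, because $1+m_{\{j\}}\le k$. By (iii), for some $\cS$ the right side of~\eqref{eq:exact} has an extreme point outside $\li(u)$. This contradicts~\eqref{eq:exact}.
\end{proof}

\subsection{Specializing the Results in Section~\ref{sec:second} to Hermitian Matrices}

In (E1), we have $\beta_j=(e_j-e_{j+1})/\sqrt2$ for $j\in[n-1]$. The condition $\lambda(X)-u\in\cK^\circ$ says that $u$ majorizes $\lambda(X)$, and then $s_j=\sqrt2\sum_{i\le j}(u_i-\lambda_i(X))$. The system is two-sided, so Theorems~\ref{thm:main} and~\ref{thm:second} give the following.

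\begin{corollary}\label{cor:herm}
In (E1) with $n\ge2$, let $X,M_1,\dots,M_\delta\in\V$. Let $u\in\cK$ majorize $\lambda(X)$, with exactly $d$ of the partial-sum inequalities strict. Then $X$ is a convex combination of at most $d+1\le n$ matrices $Y$ such that
\[
\lambda(Y)=u\qquad\text{and}\qquad\ip{M_i}{Y}=\ip{M_i}{X}\quad\text{for all }i\in[\delta].
\]
With $\delta+1$ matrices $M_i$, this fails in general, even if any number of terms is allowed.
\end{corollary}

\begin{remark}
The decompositions of~\cite{SZ,HZ,HJZ} are the case $u=e_1$. Given a positive semidefinite matrix $FF^*$, where $F$ has $q\ge2$ independent columns, apply Corollary~\ref{cor:herm} to $I_q/q$ and the matrices $F^*M_iF$. A convex combination of $q$ rank-one projections $z_lz_l^*$ equals $I_q/q$ only if the $z_l$ are orthonormal. Hence the vectors $x_l:=Fz_l$ satisfy $FF^*=\sum_lx_lx_l^*$ and $x_l^*M_ix_l=\ip{M_i}{FF^*}/q$.
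\end{remark}

\begin{remark}
Let $\delta=1$, and let each point of $\cC\cap\cK$ be nonnegative with at most $\rho\ge1$ nonzero entries. Suppose that $v\in\cP_k\cap\cK$ has $\rho+q$ nonzero entries, where $q\ge1$. Then the set $J$ in~\eqref{eq:rep} contains $\rho,\dots,\rho+q-1$, so~\eqref{eq:E1} gives $q+q(q+1)/2\le k$. By Theorem~\ref{thm:second}(ii), every point of $\li(\cP)\cap\cS$ is therefore a convex combination of $n+1$ points of this set, each of rank at most
\[
\rho+\big\lfloor\sqrt{2k+9/4}-3/2\big\rfloor .
\]
This is the bound obtained for extreme points in~\cite[Theorem~2]{LX2}. Here it comes with a bound on the number of terms, and $\cC$ need not be closed or be defined by a convex spectral inequality.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:frame}}\label{app}

Since $\cK$ is a convex cone spanning $\W$, its interior is nonempty. Let $\lambda(e)\in\inte\cK$ and $x,y\in\cZ(e)$. For small $\epsilon>0$, (P2) provides $z\in\cZ(e)$ with $\lambda(z)=\lambda(e)-\epsilon\lambda(x)-\epsilon\lambda(y)$. By Lemma~\ref{lem:eq}(i), applied to $\epsilon x$, $\epsilon y$ and $z$, the points $x$ and $y$ commute.

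So $\lambda:\cZ(e)\to\cK$ preserves inner products, and it is onto by (P2). It is therefore bijective, and its inverse extends to a linear isometry $A:\W\to\V$. This is a frame with $\cZ(e)=A\cK$. Moreover, $\cN(e)=A(\cK+\R\lambda(e))=A\W$, so $\cH(e)=A\W$. By continuity, $\lambda(Au)=u$ for all $u\in\cl\cK$, which shows that $\cK$ is closed.

Finally, let $x$ and $y$ be any commuting points. Choose $e\in\cZ(x+y)$ with $\lambda(e)\in\inte\cK$. By Lemma~\ref{lem:eq}(iii), both $x$ and $y$ lie in $\cZ(e)=A\cK$, so $A$ passes through both. \qed

\begin{thebibliography}{99}
\bibitem{Gowda} M.~S. Gowda, ``Optimizing certain combinations of spectral and linear/distance functions over spectral sets,'' arXiv:1902.06640, 2019.
\bibitem{Lewis} A.~S. Lewis, ``Group invariance and convex matrix analysis,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~17, 1996.
\bibitem{KTR} J.~Kim, M.~Tawarmalani, and J.-P.~P. Richard, ``Convexification of permutation-invariant sets and an application to sparse principal component analysis,'' \emph{Math. Oper. Res.}, vol.~47, 2022.
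\bibitem{JG} J.~Jeong and M.~S. Gowda, ``Transfer principles, Fenchel conjugate and subdifferential formulas in Fan-Theobald-von Neumann systems,'' arXiv:2307.08478, 2023.
\bibitem{Zhao} R.~Zhao, ``On the convexification of spectral sets induced by non-invariant sets,'' arXiv:2405.14143, 2024.
\bibitem{GJ} M.~S. Gowda and J.~Jeong, ``Commutativity, majorization, and reduction in Fan-Theobald-von Neumann systems,'' arXiv:2209.14175, 2022.
\bibitem{SZ} J.~F. Sturm and S.~Zhang, ``On cones of nonnegative quadratic functions,'' \emph{Math. Oper. Res.}, vol.~28, 2003.
\bibitem{HZ} Y.~Huang and S.~Zhang, ``Complex matrix decomposition and quadratic programming,'' \emph{Math. Oper. Res.}, vol.~32, 2007.
\bibitem{HJZ} C.~He, B.~Jiang, and X.~Zhu, ``Quaternion matrix decomposition and its theoretical implications,'' arXiv:2109.05405, 2021.
\bibitem{Barvinok} A.~I. Barvinok, ``Problems of distance geometry and convex properties of quadratic maps,'' \emph{Discrete Comput. Geom.}, vol.~13, 1995.
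\bibitem{Pataki} G.~Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.}, vol.~23, 1998.
\bibitem{LX1} Y.~Li and W.~Xie, ``On the exactness of Dantzig-Wolfe relaxation for rank-constrained optimization problems,'' arXiv:2210.16191, 2022.
\bibitem{LX2} Y.~Li and W.~Xie, ``On the partial convexification of the low-rank spectral optimization: Rank bounds and algorithms,'' arXiv:2305.07638, 2023.
\bibitem{BGH} L.~Biliotti, A.~Ghigi, and P.~Heinzner, ``Polar orbitopes,'' \emph{Comm. Anal. Geom.}, vol.~21, 2013.
\bibitem{LT} Y.~Luan and T.-Y. Tam, ``Planar convexity of isotropy orbits via cohomology and common zeros,'' arXiv:2611.02575, 2026.
\bibitem{BBC} H.~T. B\`ui, M.~N. B\`ui, and C.~Clason, ``Convex analysis in spectral decomposition systems,'' arXiv:2503.14981, 2025.
\bibitem{KL} V.~Kapovitch and A.~Lytchak, ``Structure of submetries,'' arXiv:2007.01325, 2020.
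\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{CG} X.~Chen and K.~Grove, ``Rigidity theorems for submetries in positive curvature,'' arXiv:1404.3777, 2014.
\end{thebibliography}
\end{document}
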